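# Fictitious Play and the Averaged Replicator Equation: Almost All Orbits of Monocyclic Games, Regular Orbits of All Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaunersdorfer and Hofbauer showed that in rock–scissors–paper games the time averages of the replicator equation have the same limit set as fictitious play. We extend this, for almost all initial conditions, to monocyclic games of any size and to a class of games with several competing cycles. In the outward spiralling rock–scissors–paper game, the time average of each nonstationary interior orbit follows a single fictitious play path, with error of optimal order $\log T/T$. For arbitrary symmetric games we construct a bijection between replicator orbits and paths of fictitious play with initial scores and switching thresholds, provided that both keep sufficiently far from degenerate ties. In $N$-person games, with joint empirical beliefs, the thresholds vanish and the error is $O(1/T)$. *Journal of Economic Literature* Classification Numbers: C72, C73.

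## 1. Introduction

This paper asks how closely evolution, averaged over time, imitates best reply learning. Let $A$ be an $n\times n$ payoff matrix. Subtracting a constant from each column affects neither dynamics, so we assume $a_{ii}=0$ throughout. Let $S_n$ be the simplex with corners $e_i$, and put
$$\pi(x)=x\cdot Ax,\qquad V(x)=\max_i(Ax)_i .$$
Continuous *fictitious play* is
$$t\,\dot p\in BR(p)-p,\qquad t\ge t_0>0, \tag{CFP}$$
where $BR(p)$ is the set of pure and mixed best replies to $p$. On the time scale $\log t$ it becomes the best response dynamics (BR), whose closed polygonal orbits are called *Shapley polygons*. We compare it with the *replicator equation* and its time average,
$$\dot x_i=x_i[(Ax)_i-\pi(x)], \tag{RE}$$
$$z(T)=\frac1T\int_0^Tx(t)\,dt. \tag{AR}$$

Gaunersdorfer and Hofbauer (1995, Theorem 2) proved that in rock–scissors–paper games AR and CFP approach the same equilibrium or the same triangle. They asked for which games such an "AR–BR principle" is valid. Hofbauer, Sorin, and Viossat (2009) proved that the limit set of AR along an interior orbit is always internally chain transitive for BR. This does not say which of these sets occur, which are typical, or whether AR follows one path of CFP for all time. Biggar and Papadimitriou (2026) proved that in $N$-person games a periodic sequence of play is stable under RE if and only if it is stable under BR. This is a local result about periodic play.

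We go further in two directions. The first is global. Sections 2 and 3 determine the limit set of AR for almost every orbit in every monocyclic game, and in a class of games with several cycles. The second is orbit by orbit. Sections 4 and 5 match individual solutions of the two dynamics in arbitrary games. Neither periodicity nor stability is needed there, but the solutions must satisfy a regularity condition that keeps them away from degenerate ties.

## 2. Monocyclic Games

A game with $n\ge3$ strategies is *monocyclic* if $\lambda_i:=a_{i+1,i}>0$, with indices modulo $n$, and all other off-diagonal entries are negative. Put $\mu_i=-a_{i-1,i}$. The edges $e_1\to e_2\to\dots\to e_n\to e_1$ form a heteroclinic cycle $\Gamma$ of RE.

Define a nonnegative matrix $B$ by $B_{ii}=0$ and $B_{ij}=-a_{i+1,j}/\lambda_i$ for $j\ne i$. Then
$$(Aq)_{i+1}=\lambda_i(q-Bq)_i. \tag{2.1}$$
Since $B_{i,i-1}>0$, the matrix $B$ is irreducible. Let $r$ be its spectral radius.

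**THEOREM 1.** *Let $A$ be monocyclic.*

(a) *If $r\le1$, all CFP paths and the time averages of all interior orbits converge to one interior equilibrium $E$.*

(b) *If $r>1$, there is a Shapley polygon $\Delta$, given by (3.5), which attracts every CFP path that starts with a unique best reply. For Lebesgue almost every $x(0)$, the orbit $x(t)$ converges to $\Gamma$ and the limit set of $z(T)$ is $\Delta$.*

(c) *Let $r>1$, and let $\rho>1$ be the factor by which CFP time grows in one round of $\Delta$. For every interior orbit whose time average has limit set $\Delta$,*
$$V(z(T))=-\kappa\,\frac{\log T}{T}+O\Big(\frac1T\Big),\qquad \kappa=\frac{\log\prod_i(\mu_i/\lambda_i)}{\log\rho}. \tag{2.2}$$
*Moreover, there is a CFP path $p$ with*
$$|z(T)-p(T)|=O\big((\log T)^m/T\big), \tag{2.3}$$
*where $m=1$ if $\det A\neq0$ and $m=n$ otherwise. If $\kappa\ne0$, no CFP path achieves $o(\log T/T)$.*

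For $n=3$ one finds $r^3=\rho=\prod(\mu_i/\lambda_i)$ and $\det A=\prod\lambda_i-\prod\mu_i$. Hence in the outward spiralling case $\kappa=m=1$, whatever the payoffs. By the theorem of Gaunersdorfer and Hofbauer, (c) then applies to every interior orbit except the equilibrium.

For larger $n$ there can be further exceptional orbits. In a circulant $4\times4$ game the segment $x_1=x_3$, $x_2=x_4$ is invariant, so the time averages of its orbits remain in it.

Part (a) and the statement about CFP in (b) are essentially known. See Hofbauer (1995) and Benaïm, Hofbauer, and Hopkins (2009) for BR, and Hofbauer, Sorin, and Viossat (2009) for the passage to AR in (a). Criteria for permanence and for the local stability of $\Gamma$ are in Hofbauer and Sigmund (1998). The new assertions are the global statement about RE in (b), and (c). Viossat (2012) obtained results for almost all orbits in particular games assembled from rock–scissors–paper blocks.

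Chain transitivity alone cannot give (b), since every Nash equilibrium is a chain transitive set. We use a volume estimate instead, and it applies more widely. Call a game *separating* if $\pi(q)<0$ at every rest point $q$ of RE other than the corners. This is condition (2.5) of Gaunersdorfer and Hofbauer, imposed on all faces: each mixed rest point would gain by splitting into pure subpopulations.

Monocyclic games with $r>1$ are separating (see 3.2). So are all games that are positive definite on $\{\sum\xi_i=0\}$, since for them $a_{ij}+a_{ji}<0$ whenever $i\ne j$.

**THEOREM 2.** *In a separating game the following hold for almost every $x(0)$.*

(a) *$V(z(T))\to0$, and the fraction of time that $x(t)$ spends outside any neighborhood of the set of corners tends to zero. In particular, $z(T)$ accumulates at no Nash equilibrium other than a pure one.*

(b) *Suppose also that all off-diagonal entries are nonzero and that each column has at most one positive entry. Then the limit set of $z(T)$ is either a strict equilibrium or the polygon $\Delta$ of a monocyclic subgame.*

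## 3. Proofs of the Global Results

We prove Theorem 2 and parts (a) and (b) of Theorem 1. Part (c) is proved in 4.5.

**3.1 (CFP, AR)** *Cumulative play.* Put $Y(t)=tp(t)$. Then CFP says that, for almost every $t$, the velocity $\dot Y\in S_n$ is supported on the strategies that maximize $(AY)_i$.

Let $Y$ and $V(Y)$ be differentiable at such a time. For each best reply $i$, the function $V(Y)-(AY)_i$ has a minimum there, so $(A\dot Y)_i=\frac d{dt}V(Y)$. Hence, almost everywhere,
$$\dot Y\text{ is a rest point of RE},\qquad \tfrac{d}{dt}V(Y)=\pi(\dot Y). \tag{3.1}$$

For an interior orbit of RE put $Z(T)=Tz(T)$ and $M(T)=\int_0^T\pi(x(t))\,dt$. Integration gives
$$\log x_i(T)=\log x_i(0)+(AZ(T))_i-M(T). \tag{3.2}$$
Since $1/n\le\max_i x_i\le 1$, it follows that
$$V(Z(T))=M(T)+O(1). \tag{3.3}$$

The functions $s\mapsto Z(Ts)/T$ are uniformly Lipschitz on $[0,\infty)$. Every sequence $T\to\infty$ therefore has a subsequence along which they converge locally uniformly. We call the limits $Y$ *scaling limits*. They satisfy $Y(0)=0$, and the limit set of $z$ consists exactly of their points $Y(s)/s$, $s>0$.

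By (3.2), $x_i(Ts)\to0$ along the subsequence wherever $(AY(s))_i<V(Y(s))$. So every scaling limit solves CFP in cumulative form. This is a version of the argument of Hofbauer, Sorin, and Viossat (2009).

**3.2 (CFP, AR)** *The role of $r$.* Let $A$ be monocyclic and let $q$ be a rest point on the boundary. Its support contains some $i$ but not $i-1$. Therefore $\pi(q)=(Aq)_i\le0$, with equality only if $q=e_i$.

Let $r>1$. Multiplying $q-Bq$ by the positive left Perron vector of $B$, we see from (2.1) that
$$\text{no nonzero } q\ge0 \text{ satisfies } Aq\ge0. \tag{3.4}$$
Thus interior rest points also have negative payoff, and the game is separating.

Now let $r\le1$. If $r<1$, then $A^{-1}$ is a positive matrix. If $r=1$, the kernels of $A$ and $A^{\mathsf T}$ are each spanned by a positive vector. In both cases there are positive $E,w\in S_n$ and $c\ge0$ with $AE=A^{\mathsf T}w=c\mathbf 1$. So $V(q)\ge w\cdot Aq=c$ on $S_n$, with equality only at $E$.

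Along CFP put $H(t)=V(Y(t))-ct\ge0$. Where $H>0$, some strategy is not a best reply. Then $\dot Y$ is a boundary rest point, and (3.1) gives $\dot H\le0$. Hence $H$ is nonincreasing, $V(p(t))\to c$, and $p(t)\to E$. For a scaling limit $H(0)=0$, so $Y(s)=sE$ for all $s$. This proves Theorem 1(a). ∎

**3.3 (RE)** *A volume estimate.* The divergence formula used here is classical; see Hofbauer and Sigmund (1998).

**LEMMA 1.** *For every $A$ with zero diagonal and almost every $x(0)$,*
$$M(T)\ge-(n+1)\log T-O(1).$$

*Proof.* Use the coordinates $y_i=\log(x_i/x_n)$, $i<n$. In them RE is the bounded vector field $\dot y_i=(Ax)_i-(Ax)_n$. Since $\partial x_j/\partial y_i=x_j(\delta_{ij}-x_i)$, its divergence is
$$\sum_{i=1}^n x_i\big[a_{ii}-a_{ni}-(Ax)_i+(Ax)_n\big]=-\pi(x).$$
At time $k\ge1$, the image of a fixed ball $D$ lies in a ball of radius $O(k)$. Liouville's formula gives
$$\int_De^{-M(k)}\,dy=O(k^{n-1}).$$
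So the initial values in $D$ with $e^{-M(k)}>k^{n+1}$ have measure $O(k^{-2})$. The Borel–Cantelli lemma gives the claim at integer times. It extends to all times because $\dot M$ is bounded. ∎

*Proof of Theorem 2(a).* We use invariant measures as in the theory of permanence (Schreiber, 2000). An ergodic probability measure $\nu$ of RE is concentrated on the relative interior of one face. For each strategy $i$ of that face, the theorems of Birkhoff and Poincaré, applied to the growth rate of $\log x_i$, give
$$\int[(Ax)_i-\pi(x)]\,d\nu=0.$$
So the barycenter $q$ of $\nu$ is a rest point in the relative interior of that face, and $\int\pi\,d\nu=\pi(q)$. In a separating game this is negative unless the face is a corner. By ergodic decomposition, every invariant probability measure has $\int\pi\,d\nu\le0$, with equality only if it is concentrated on the corners.

Take an orbit that satisfies Lemma 1. Every weak limit of its occupation measures is invariant and has $\int\pi\,d\nu\ge0$. It is therefore concentrated on the corners. Hence $M(T)/T\to0$, and (3.3) gives $V(z(T))\to0$. Finally, a Nash equilibrium $q$ that is not pure has $V(q)=\pi(q)<0$. ∎

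**3.4 (CFP)** *The polygon.* Let $A$ be monocyclic with $r>1$. We compute the lengths of the phases of play, following Shapley (1964).

At a switch from $i-1$ to $i$, consider the $n-2$ gaps $v_k=V(Y)-(AY)_k$, $k\ne i-1,i$. While $i$ is played, $V(Y)$ is constant and only the gap of $i+1$ decreases. The phase lasts for a time $v_{i+1}/\lambda_i$. With $v_{i-1}=0$, the new gaps are
$$v_k'=v_k+|a_{ki}|\,v_{i+1}/\lambda_i\qquad(k\ne i,i+1).$$
The switch to $i+1$ is forced, because $(AY)_{i+1}-(AY)_i$ increases under every mixture of $i$ and $i+1$.

Let $R$ be the product of these linear maps over the phases $1,\dots,n$. The unit vector with index $j$ is unchanged until phase $j-1$. It then becomes strictly positive and stays so. Thus $R$ is a positive matrix.

Let $\rho$ and $v$ be its Perron root and vector. Let $\tau=(\tau_1,\dots,\tau_n)>0$ be the phase lengths produced by $v$. Extending $v$ by $v_n=v_1=0$, we have $A\tau=-(\rho-1)v$. By (3.4), $\rho>1$.

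The point $Y=\tau/(\rho-1)$ satisfies $AY=-v$, and one round takes it to $Y+\tau=\rho Y$. We obtain a Shapley polygon $\Delta\subset\operatorname{int}S_n$, on which $V=0$. Its corners are the normalizations of
$$(\rho\tau_1,\dots,\rho\tau_i,\tau_{i+1},\dots,\tau_n),\qquad i=1,\dots,n. \tag{3.5}$$
At each point of $\Delta$ the set of pure best replies has the form $\{i\}$ or $\{i,i+1\}$.

A CFP path that starts with a unique best reply has positive gaps at every switch. By Perron's theorem, its phase lengths in round $k$ are $c\rho^k(\tau+o(1))$ for some $c>0$. Summing these shows that the path converges to $\Delta$.

**3.5 (AR)** *Proof of Theorem 2(b).* Take an orbit with $V(z(T))\to0$ and a scaling limit $Y$. Put $W=AY$. Then $\max_iW_i\equiv0$, and strategy $i$ is not used where $W_i<0$. Let $U$ be the set of strategies with $Y_i\not\equiv0$. If column $j$ has a positive entry, let $f(j)$ be its row.

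Suppose first that some $i\in U$ is not in $f(U)$. Then $W_i<0$ as soon as any other strategy has been used. So $Y(s)=se_i$ on an initial interval. Since $W\le0$, the strategy $e_i$ is a strict equilibrium, and $Y(s)=se_i$ for all $s$.

Otherwise $f$ permutes $U$. It has no cycle of length two, as this would give a rest point with positive payoff. Each cycle $C\subset U$ therefore spans a monocyclic subgame $A_C$. This subgame has $r>1$, since otherwise 3.2 would give a mixed rest point with nonnegative payoff.

Fix $s>0$ and let $I=\{i\in U:W_i(s)=0\}$. Near $s$ only strategies in $I$ are used. The set $I$ contains no complete cycle $C$. Indeed, the strategies of $U\setminus C$ contribute negatively to $W_i$ for $i\in C$. So $C\subset I$ would imply $Y_C(s)\ne0$ and $A_CY_C(s)\ge0$, contrary to (3.4).

Choose $i\in I$ whose predecessor in $U$ is not in $I$. Near $s$,
$$\dot W_i=\sum_{j\in I\setminus\{i\}}a_{ij}\dot Y_j,$$
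and all the coefficients are negative. Since $W_i\le0=W_i(s)$, only $i$ is used just before $s$.

Any other $k\in I$ then has $\dot W_k=a_{ki}$ just before $s$. Since $W_k\le 0=W_k(s)$, this forces $a_{ki}\ge0$, that is, $k=f(i)$. So $I=\{i\}$ or $I=\{i,f(i)\}$. In the second case $\dot W_{f(i)}=a_{f(i),i}\dot Y_i$ near $s$. As $W_{f(i)}$ cannot become positive, only $f(i)$ is used just after $s$.

Thus $Y$ is a broken line that follows a single cycle, with isolated switches in $(0,\infty)$. No phase can begin at $s=0$ or last forever, because $W_{f(i)}$ would become positive. So there is a doubly infinite sequence of rounds.

Apply 3.4 to the subgame of this cycle. The gap vector at the start of any round lies in the image of the nonnegative orthant under every power of $R$. It is therefore a multiple of the Perron vector. The phase lengths are $c\rho^k\tau$, $k\in\mathbb Z$. Summing them from $Y(0)=0$ shows that $Y(s)/s$ runs through the whole polygon (3.5).

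The limit set of $z$ is thus a union of strict equilibria and polygons. These are finitely many disjoint compact sets, and the limit set is connected. So it equals one of them. ∎

For a monocyclic game with $r>1$, the only possibility is $\Delta$. By (3.2), every limit point of $x(t)$ is supported on the best replies to a point of $\Delta$, and hence lies in $\Gamma$. This completes the proof of Theorem 1(b). ∎

## 4. Other Games: Matching Individual Orbits

Now let $A$ be any matrix with zero diagonal. A *path* is a Lipschitz map $Y:[t_0,\infty)\to\mathbb R^n$ with $\dot Y\in S_n$ almost everywhere and $\sum_iY_i(t)=t$. Given a *bias* $b\in\mathbb R^n$, its *scores* are $u=b+AY$.

Write $i\to j$, and call this an *arrow*, if $a_{ji}>0>a_{ij}$. Its *threshold* is
$$\theta_{ij}=\log(a_{ji}/|a_{ij}|).$$
We consider three kinds of paths.

* A *replicator path* solves $\dot Y=\sigma(u)$, where $\sigma_i(u)=e^{u_i}/\sum_je^{u_j}$. Then $x=\dot Y$ is an interior solution of RE, and $z(T)=Y(T)/T+O(1/T)$. By (3.2), every interior solution arises in this way, with $b_i=\log x_i(0)$.
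* A *fictitious play path* uses only strategies with the top score. For $b=0$ and $Y\ge0$, this says that $Y(t)/t$ solves CFP.
* A *threshold path* uses pure strategies and switches finitely often in bounded time intervals. The score of the strategy in use stays within a bounded distance of the top score. Each switch follows an arrow $i\to j$ and occurs where $u_j-u_i=\theta_{ij}$.

A path is *regular* if there is $\beta>1/2$ with the following property. For all large $t$, the set $J(t)$ of strategies whose scores are within $t^\beta$ of the top is a singleton or a pair joined by an arrow. Regularity is unaffected by a change of bias or by a perturbation of size $O(\sqrt t)$.

Call a point of $S_n$ *simple* if it has one pure best reply, or two joined by an arrow. If all limit points of $Y(t)/t$ are simple, then $Y$ is regular. Indeed, by compactness the condition then holds with $\delta t$ in place of $t^\beta$, for some $\delta>0$. Regularity also permits a sufficiently slow approach to triple ties.

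**THEOREM 3.** *Fix $A$ and $b$. For every regular replicator path $P$ there is a threshold path $Q$, and for every regular threshold path $P$ there is a replicator path $Q$, such that*
$$|P(t)-Q(t)|=O\big(e^{-g(t)}+e^{-\sqrt t}\big). \tag{4.1}$$
*Here $g(t)\ge0$ is the difference between the two highest scores of $P$. The path $Q$ is regular, and any two choices of it agree for large $t$.*

So, up to initial segments, the regular paths of the two kinds are in bijection. Piecewise linear approximations of RE along finite heteroclinic paths were developed by Alishah, Duarte, and Peixe (2020). Here the thresholds reduce the error of a passage to an exponentially small one, which lets us treat infinitely many passages. We then solve backwards from infinity, as in the construction of wave operators in scattering theory.

**4.1** *Choice of time steps.* We may take $\beta<1$. Let $L\ge1$ bound the rate of change of all score differences, and put $\eta=1/(8L)$. For large $s$ put $h=s^\beta$ and consider the window $[s,s+2\eta h]$. The sets $J(s)$ always refer to $P$.

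Score differences change by at most $h/4$ in the window. Suppose a path is within a fixed distance of $P$ at some time in the window. Then, along this path, the strategies outside $J(s)$ trail the top score by at least $h/4$ throughout the window.

If $J(s)=\{i,j\}$ with $i\to j$, write
$$d=u_j-u_i,\qquad \lambda=a_{ji},\qquad \mu=-a_{ij},\qquad\theta=\log(\lambda/\mu).$$
The difference $d$ grows at rate $\lambda$ under $e_i$ and at rate $\mu$ under $e_j$. Along any replicator or threshold path as above, it therefore grows at rate at least $\frac12\min(\lambda,\mu)$. Hence, along $P$, $|d|$ is at least a constant times $h$ at one of the times $s+\eta h$ and $s+2\eta h$.

We can thus choose times $s_k\to\infty$ and a constant $\gamma>0$ such that, with $h_k=s_k^\beta$,
$$\eta h_k\le s_{k+1}-s_k\le2\eta h_k,\qquad g(s_k)\ge\gamma h_k. \tag{4.2}$$
Since $\beta>1/2$,
$$h_{k+1}-h_k\to\infty,\qquad k=O(s_k^{1-\beta})=o(\sqrt{s_k}). \tag{4.3}$$

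For the step $[s_k,s_{k+1}]$ define a flow $\Psi_k^t$ on $\mathbb R^n$. If $J(s_k)=\{i\}$, its velocity is $e_i$. If $J(s_k)=\{i,j\}$ with $i\to j$, its velocity is $e_i$ where $d<\theta$ and $e_j$ where $d\ge\theta$. The maps $\Psi_k^t$, $t\in\mathbb R$, are piecewise affine homeomorphisms with finitely many possible linear parts. They have a common Lipschitz constant $\Lambda$.

For large $k$, any threshold path at bounded distance from $P$ follows $\Psi_k$ during step $k$. By (4.2), it uses the strategy with the top score at both ends of the step. In between, it can only switch from $i$ to $j$, and only when the increasing function $d$ equals $\theta$.

**4.2 (RE)** *One step.* Let $Z$ be a replicator path with $|Z(s_{k+1})-P(s_{k+1})|\le1$. We claim that, for some $c>0$ and uniformly for large $k$,
$$|Z(t)-\Psi_k^{t-s_k}Z(s_k)|=O\big(e^{-g(t)}+e^{-ch_k}\big),\qquad s_k\le t\le s_{k+1}. \tag{4.4}$$

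If $J(s_k)=\{i\}$, this follows from $\dot Z=e_i+O(e^{-h_k/4})$. For a pair, regard $d$ as an affine function of $Z$ and define
$$\alpha=\frac1\lambda\log(1+e^{\theta-d}),\qquad \omega=\frac1\mu\log(1+e^{d-\theta}),\qquad K(Z)=Z+\alpha e_i-\omega e_j .$$
Since $d+\lambda\alpha-\mu\omega=\theta$, the point $K(Z)$ lies on the switching hyperplane.

Consider first the two-strategy equation $\dot Z=(e_i+e^de_j)/(1+e^d)$. Along its solutions,
$$\dot d=\frac{\lambda+\mu e^d}{1+e^d},\qquad \dot\alpha=-\frac1{1+e^d},\qquad\dot\omega=\frac{e^d}{1+e^d},$$
so $K$ is constant. The true vector field differs from this one by $O(e^{-h_k/4})$, and $K$ has bounded derivative. Therefore $K(Z(t))$ varies by $O(e^{-h_k/5})$ during the step.

Put $\hat Z=\Psi_k^{\omega-\alpha}K(Z)$. Then
$$Z-\hat Z=\min(\alpha,\omega)(e_j-e_i)=O(e^{-|d|}).$$
Summing the coordinates of $K(Z)$ gives $\omega-\alpha=t-\sum_lK_l(Z(t))$. Hence $\hat Z(t)=\Psi_k^{t-s_k}\hat Z(s_k)+O(e^{-h_k/5})$. The left side of (4.4) is therefore
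$$O\big(e^{-|d(Z(t))|}+e^{-|d(Z(s_k))|}+e^{-h_k/5}\big). \tag{4.5}$$

In particular, both $Z$ and $P$ follow $\Psi_k$ up to a bounded error. They are within distance 1 at $s_{k+1}$, so they are at bounded distance during the whole step. Thus $|d(Z(t))|\ge g(t)-O(1)$, and (4.4) follows from (4.5) and (4.2).

After decreasing $c$, we may assume that the error in (4.4) at $t=s_{k+1}$ is at most $\varepsilon_k=e^{-ch_k}$.

**4.3** *Proof of Theorem 3.* For large $l$ put $Q^l(s_l)=P(s_l)$ and solve backwards. Use the flows $\Psi_k$ if $P$ is a replicator path, and the replicator flow if $P$ is a threshold path. Let $\delta_k=|Q^l(s_k)-P(s_k)|$.

In each step one of the two paths follows $\Psi_k$ exactly, and 4.2 applies to the other as long as $\delta_{k+1}\le1$. So
$$\delta_k\le\Lambda(\delta_{k+1}+\varepsilon_k).$$
By (4.3), $\varepsilon_{k+1}/\varepsilon_k\to0$. Backward induction gives $\delta_k\le2\Lambda\varepsilon_k\le1$ for $k_0\le k\le l$, where $k_0$ does not depend on $l$.

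Take a limit point of $Q^l(s_{k_0})$ and solve forwards from it. The resulting path $Q$ satisfies $|Q(s_k)-P(s_k)|\le2\Lambda\varepsilon_k$ for all $k\ge k_0$. Together with (4.4), this gives (4.1). In particular $Q$ is regular.

If $Q$ was built from the flows $\Psi_k$, it is a threshold path. Within a step, the strategy in use trails by at most $|\theta|$. At the times $s_k$ there is no switch, because by (4.2) the lead exceeds all $|\theta_{ij}|$.

For uniqueness, let $D_k$ be the distance at time $s_k$ between two choices of $Q$. We show that $D_k\le\Lambda'D_{k+1}$ for large $k$, with a constant $\Lambda'$. For threshold paths this follows from 4.1.

For replicator paths, the derivative of $\sigma$ is $O(e^{-g(t)})$ at bounded distance from the scores of $P$. The integrals of $e^{-g}$ over the steps are uniformly bounded. Indeed, $g\ge h_k/4$ for a singleton, while for a pair $g\ge\min(|d|,h_k/4)$ and $\dot d$ is bounded below by a positive constant. Gronwall's inequality now gives the bound.

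By (4.1) and (4.2), $D_l=O(e^{-\sqrt{s_l}})$. So (4.3) yields $D_k\le(\Lambda')^{l-k}D_l\to0$ as $l\to\infty$. ∎

**4.4 (CFP)** *Removing the thresholds.* For periodic play, the thresholds and the bias have only a small effect.

**LEMMA 2.** *Let $Y$ be a regular threshold path or a regular fictitious play path. Suppose that it switches infinitely often, in an eventually periodic order, with $O(\log t)$ switches up to time $t$. Then for any bias, and for either of these two kinds, there is a path $\tilde Y$ of that kind with*
$$|Y(t)-\tilde Y(t)|=O((\log t)^n).$$
*The exponent can be replaced by 1 if $\det A\ne0$ and every strategy occurs exactly once in a period.*

*Proof.* As in 4.1, a regular fictitious play path is eventually a broken line that switches along arrows at $d=0$. For both kinds of path, a phase of $i$ that ends in a switch to $j$ acts on $Y$ by an affine map. Its linear part is
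$$Y\mapsto Y-\frac{(AY)_j-(AY)_i}{a_{ji}}\,e_i,$$
which depends on neither the bias nor the threshold. Let $F$ be the product of these linear parts over one period.

We seek the corners of $\tilde Y$ by following the same order of play. Their differences $X_k$ from the corners of $Y$ at the start of period $k$ must satisfy $X_{k+1}=FX_k+\xi$, with a constant vector $\xi$. This recursion has a solution that is a polynomial in $k$ of degree at most $n$. On the generalized eigenspace of the eigenvalue 1, start from zero. On the complementary invariant subspace, take the constant solution.

All corners and phase lengths then change by $O((\log t)^n)$. By regularity, a phase of $Y$ starting at time $t$ lasts at least a constant times $t^\beta$, since it ends only when a third strategy has caught up. So the new phase lengths are eventually positive. Parametrized by the sum of its coordinates, the new broken line is a path within $O((\log t)^n)$ of $Y$.

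At each new corner, the two strategies involved have the prescribed score difference, and all others trail by at least $t^\beta/2$. Score differences are affine between corners. Hence the strategy in use has the top score throughout its phase, or stays within a bounded distance of it in the threshold case. So $\tilde Y$ is of the required kind.

Finally, assume the extra hypotheses. If $FX=X$, all phase lengths in the linear recursion vanish, so $AX$ is a multiple of $\mathbf1$. If $i$ is the first strategy of the period, then $(AFX)_i=(AX)_i$ for all $X$, because the diagonal of $A$ is zero. The functional $(AX)_i$ thus vanishes on the range of $F-I$ but not on $A^{-1}\mathbf1$. So the eigenvalue 1 is semisimple, and the polynomial has degree at most one. ∎

Apply Lemma 2 to the CFP path that runs along a Shapley polygon, and then apply Theorem 3. This gives a partial converse to the theorem of Hofbauer, Sorin, and Viossat.

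**COROLLARY.** *In every symmetric game, each Shapley polygon that consists of simple points, whether stable or not, is the limit set of the time average of an interior orbit of RE.*

**4.5 (AR)** *Proof of Theorem 1(c).* All points of $\Delta$ are simple. So $Z(T)=Tz(T)$ is regular, and its third highest score eventually trails by at least $\delta T$. Theorem 3 gives a threshold path $Y$ at bounded distance from $Z$.

This path switches infinitely often, and the only arrows are $i\to i+1$. A phase starting at time $t$ lasts at least a constant times $t$, so there are $O(\log t)$ switches up to time $t$. Lemma 2 gives a fictitious play path $\tilde Y$ with bias zero. It is eventually positive, since $\Delta\subset\operatorname{int}S_n$. Then $p(T)=\tilde Y(T)/T$ solves CFP and satisfies (2.3).

By 3.4, round $k$ of $\tilde Y$, and hence of $Y$, begins at a time asymptotic to a constant times $\rho^k$. Along $Y$, the score of the strategy in use is constant during each phase. At the switch $i\to i+1$ it jumps by $\log(\lambda_i/\mu_{i+1})$. In round $k$ we therefore have
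$$V(Z(T))=k\log\prod_i(\lambda_i/\mu_i)+O(1),\qquad k=\frac{\log T}{\log\rho}+O(1).$$
This is (2.2).

Any CFP path that converges to $\Delta$ eventually uses only pure strategies. By (3.1), $TV(p(T))$ is then eventually constant. Since $V$ is Lipschitz, (2.2) excludes an error $o(\log T/T)$ when $\kappa\ne0$. ∎

## 5. N-Person Games and the Examples of Jordan and Shapley

Consider a finite $N$-person game with payoff functions $G_l$. We embed it in a symmetric game by the familiar role game construction (see Gaunersdorfer, Hofbauer, and Sigmund, 1991). The strategies of the new game are the pure profiles $s$, and
$$a_{s's}=\sum_l\big[G_l(s'_l,s_{-l})-G_l(s)\big].$$
Take an additive bias $b_s=\sum_lb^l_{s_l}$, and give player $l$ the scores
$$u^l_i=b^l_i+\sum_sG_l(i,s_{-l})\,Y_s .$$
Up to a term independent of $s$, we have $u_s=\sum_lu^l_{s_l}$.

Hence $\sigma(u)$ is the product of the mixed strategies $x^l=\sigma(u^l)$. Along a replicator path these solve the $N$-person replicator equation, and every interior solution arises in this way.

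Along a fictitious play path, each player best responds to the joint past play of the others, starting from the initial scores $b^l$. For two players, and more generally for games with linear incentives, only the marginals of $Y$ matter. This is then ordinary fictitious play with initial scores.

**THEOREM 4.** *In every finite $N$-person game and for every additive bias, (4.1) defines a bijection, up to initial segments, between regular replicator paths and regular fictitious play paths. The time averages of corresponding paths differ by $O(1/T)$, and so have the same limit set.*

*Proof.* Suppose $J(t)=\{s,s'\}$, where $s$ has the top score. These profiles differ for only one player. Otherwise, changing just one of the differing components of $s$ to that of $s'$ would give a third profile with score at least $u_{s'}$.

Thus $a_{s's}=-a_{ss'}$, and the threshold is zero. By 4.1, regular threshold paths and regular fictitious play paths coincide for large $t$. Now apply Theorem 3. ∎

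Regularity holds, for instance, if every limit point of the time average has the following property: at most one player has several best replies, he has exactly two, and they earn different payoffs against the best replies of the others.

The hexagons in the games of Jordan and Shapley, computed in Sections 5 and 6 of Gaunersdorfer and Hofbauer (1995), have this property. In both games the linear map from displacements of the marginals to payoff differences is invertible. The bias can therefore be absorbed by a constant shift of the cumulative marginals. The shifted marginals are eventually positive, because the hexagons are interior.

So every interior replicator orbit whose time average converges to one of these hexagons has that average within $O(1/T)$ of an ordinary CFP path. The extra factor $\log T$ in the rock–scissors–paper game comes from the thresholds, which arise from interaction within a single population.

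## 6. Conclusion

The AR–BR principle holds for almost all initial conditions in every monocyclic game. Along regular paths it holds orbit by orbit in every game, provided that fictitious play is allowed initial scores, uses joint beliefs when there are several opponents, and uses thresholds when there is a single population.

Two questions remain open here.

(1) In almost every separating game, is almost every replicator orbit regular? A positive answer would extend the orbit by orbit description to typical orbits in that whole class.

(2) What is the dimension of the exceptional set in Theorem 1(b)? Our argument shows only that it has measure zero.

## References

ALISHAH, H. N., DUARTE, P., AND PEIXE, T. (2020). "Asymptotic Poincaré Maps along the Edges of Polytopes," *Nonlinearity* **33**; arXiv:1411.6227.

BENAÏM, M., HOFBAUER, J., AND HOPKINS, E. (2009). "Learning in Games with Unstable Equilibria," *J. Econ. Theory* **144**, 1694–1709.

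BIGGAR, O., AND PAPADIMITRIOU, C. (2026). "Computing Stable Limit Cycles of Learning in Games," arXiv:2602.11315.

GAUNERSDORFER, A., AND HOFBAUER, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econ. Behav.* **11**, 279–303.

GAUNERSDORFER, A., HOFBAUER, J., AND SIGMUND, K. (1991). "On the Dynamics of Asymmetric Games," *Theor. Popul. Biol.* **39**, 345–357.

HOFBAUER, J. (1995). "Stability for the Best Response Dynamics," preprint, Vienna.

HOFBAUER, J., AND SIGMUND, K. (1998). *Evolutionary Games and Population Dynamics.* Cambridge, UK: Cambridge Univ. Press.

HOFBAUER, J., SORIN, S., AND VIOSSAT, Y. (2009). "Time Average Replicator and Best-Reply Dynamics," *Math. Oper. Res.* **34**, 263–269.

SCHREIBER, S. J. (2000). "Criteria for $C^r$ Robust Permanence," *J. Differential Equations* **162**, 400–426.

SHAPLEY, L. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory*, Ann. Math. Studies **52**, 1–28.

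VIOSSAT, Y. (2012). "Game Dynamics and Nash Equilibria," arXiv:1211.5329.
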